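\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A-\arabic{assumption})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\D}{D_{\mathcal{L}}}

\begin{document}

\title{Treating the Stepsize as Bias to Simplify the Analysis of Biased SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often run with cheap but biased gradients, such as those from truncated backpropagation through time. Aicher, Foti and Fox showed that a relative bias $\delta<1$ inflates the non-convex convergence bound by only $(1-\delta)^{-1}$. The usual proofs balance a first-order gain against a second-order cost, and the bias enters both. We give a proof that needs no such balancing. We view each update as a step of size $1/L$ along a shrunken gradient estimate, so that stepsize and bias merge into one number. The theorem then follows from one derivative, one triangle inequality and the bias--variance identity. The argument also yields an inequality for arbitrary stepsizes, which is attained by a quadratic loss.
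\end{abstract}

\section{Introduction}
\label{sec:intro}

Recurrent neural networks (RNNs) are commonly trained on long sequences by cutting backpropagation off after a limited number of lags. The gradients that result are biased, so the guarantee of \citet{ghadimi} for unbiased SGD does not cover them. \citet{aicher} choose the cutoff to keep the \emph{relative} bias below a tolerance $\delta<1$. Their main theorem (their Theorem~2) states that SGD then keeps its usual rate, up to a factor $(1-\delta)^{-1}$.

The work in proving this lies in controlling two competing terms that both depend on the unknown mean of the gradient estimate. The original proof has a lemma for each term. The shortest proof we know of, due to \citet{ajalloeian}, enlarges part of one term until the two can be recombined.

We instead count the stepsize as part of the bias. This leaves one quantity to bound, the mean squared error of a shrunken gradient estimate. The resulting proof (i) uses no auxiliary lemma, (ii) never estimates the inner product between the gradient and its estimator, and (iii) gives the original bound on a larger range of stepsizes. Its two ingredients are known: a form of the descent lemma \citep{nesterov,li} and a scaling rule for compression operators \citep{condat}. Our contribution is to apply the scaling rule to the stepsize itself, after which nothing else is needed.

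Section~\ref{sec:background} recalls the setting and the earlier proofs. Section~\ref{sec:theory} explains the idea and states the results, and Section~\ref{sec:discussion} concludes. The Supplement holds the proofs and a step-by-step comparison with earlier ones.

\section{Background}
\label{sec:background}

Let $\Loss:\R^d\to\R$ be differentiable and bounded below, with gradient $g$, and let $\|\cdot\|$ be the Euclidean norm.

\subsection{Training with Biased Gradients}
From a fixed point $\theta_1$, with deterministic stepsizes $\gamma_n>0$, SGD iterates
\begin{equation}
\label{eq:sgd}
\theta_{n+1}=\theta_n-\gamma_n\hat g_n\enspace,
\end{equation}
where $\hat g_n$ is a random estimate of $g_n=g(\theta_n)$. For an RNN, $\hat g_n$ is the truncated gradient of the loss at a random time step. Like the theorem of \citet{aicher}, our analysis uses only the bias and variance of $\hat g_n$. We write $\E_n$ for expectation given $\hat g_1,\dots,\hat g_{n-1}$, and set $\D=\Loss(\theta_1)-\inf\Loss$.

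\subsection{Existing Descent Bounds}
When $g$ is $L$-Lipschitz, the descent lemma \citep[Lemma~1.2.3]{nesterov} gives
\begin{equation}
\label{eq:usual}
\E_n\Loss(\theta_{n+1})\le\Loss(\theta_n)-\gamma_n\langle g_n,\E_n\hat g_n\rangle+\tfrac{L}{2}\gamma_n^2\,\E_n\|\hat g_n\|^2\enspace.
\end{equation}
There are two established ways to continue.

\emph{Separate moment bounds} estimate the inner product from below and the second moment from above, and then restrict $\gamma_n$ so that the former dominates \citep{bottou,aicher,demidovich}.

\emph{Polarization} splits the second moment into squared mean and variance, raises the coefficient $L\gamma_n^2$ to $\gamma_n$ on the squared mean alone, and merges that term with the inner product to expose the squared bias \citep[Lemma~2]{ajalloeian}. See also \citet[Lemma~B.1]{liu}, and \citet{berahas} for a recent survey of inexact gradient models.

\section{Theory}
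\label{sec:theory}

We first introduce the quantity that replaces the last two terms of Eq.~\eqref{eq:usual}, and then state the convergence bounds.

\subsection{The Stepsize as Bias}
The hypotheses are those of \citet{aicher}, with the bias and variance conditions required only along the iterates.

\begin{assumption}
\label{a:smooth}
For some $L>0$ and all $\theta,\theta'$, we have $\|g(\theta)-g(\theta')\|\le L\|\theta-\theta'\|$.
\end{assumption}
\begin{assumption}
\label{a:bias}
For some $\delta\in[0,1)$ and all $n$, we have $\|\E_n\hat g_n-g_n\|\le\delta\|g_n\|$.
\end{assumption}
\begin{assumption}
\label{a:var}
For some $\sigma\ge0$ and all $n$, we have $\E_n\|\hat g_n-\E_n\hat g_n\|^2\le\sigma^2$.
\end{assumption}

Eq.~\eqref{eq:sgd} is a step of size $1/L$ along $L\gamma_n\hat g_n$. We regard this vector as the estimate of $g_n$, and call its error the \emph{residual}:
\begin{equation*}
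r_n=g_n-L\gamma_n\hat g_n\enspace.
\end{equation*}
A step of size $1/L$ lowers the loss by at least $(\|g_n\|^2-\|r_n\|^2)/(2L)$. For $L\gamma_n\le1$, shrinking by $L\gamma_n$ moves the bound on the relative bias from $\delta$ to $1-(1-\delta)L\gamma_n$, and multiplies the variance by $L^2\gamma_n^2$. These two observations make up the proof.

\subsection{Convergence of Biased SGD}

\begin{theorem}[Main Theorem of \citealp{aicher}]
\label{thm:main}
Under \ref{a:smooth}--\ref{a:var}, if $\gamma_n\le1/L$ for all $n\le N$, then
\begin{equation}
\label{eq:main}
\min_{1\le n\le N+1}\E\|g_n\|^2\le\frac{2\D+L\sigma^2\sum_{n=1}^N\gamma_n^2}{(1-\delta)\sum_{n=1}^N\gamma_n}\enspace.
\end{equation}
For $\D,\sigma>0$, the constant stepsize that minimizes the right side is $\gamma=\sqrt{2\D/(NL\sigma^2)}$. Whenever this stepsize is admissible, it gives
\begin{equation}
\label{eq:rate}
\min_{1\le n\le N+1}\E\|g_n\|^2\le\frac1{1-\delta}\sqrt{\frac{8\D L\sigma^2}{N}}\enspace.
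\end{equation}
\end{theorem}

The original statement requires $\gamma_n\le(1-\delta)/(L(1+\delta)^2)$, which implies $\gamma_n\le1/L$. The larger range was already reached by \citet{ajalloeian}.

The original display also omits the expectation, although its proof takes one. It cannot be dropped. Let $\Loss(\theta)=\theta^2/2$, $\theta_1=1$, $\gamma_n=1/2$ and $\hat g_n=\theta_n+\xi_n$, with independent uniform signs $\xi_n$. With probability $2^{-N}$ every $g_n$ equals $1$, while the right side of Eq.~\eqref{eq:main} is $1/2+2/N<1$ for $N\ge5$. Since $\E\min_n\|g_n\|^2\le\min_n\E\|g_n\|^2$, Theorem~\ref{thm:main} covers both ways of restoring the expectation.

\paragraph{What if the stepsizes exceed $1/L$?}
The same proof applies after inserting an absolute value.

\begin{theorem}[Arbitrary Stepsizes]
\label{thm:all}
Let $\rho_n=|1-L\gamma_n|+\delta L\gamma_n$. Under \ref{a:smooth}--\ref{a:var}, every $\E\|g_n\|^2$ is finite and
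\begin{equation}
\label{eq:all}
\E\|g_{N+1}\|^2+\sum_{n=1}^N(1-\rho_n^2)\,\E\|g_n\|^2\le2L\D+L^2\sigma^2\sum_{n=1}^N\gamma_n^2\enspace.
\end{equation}
For every choice of $L,\D,\delta,\sigma$ and stepsizes, some one-dimensional problem attains equality.
\end{theorem}

The weight $1-\rho_n^2$ is positive exactly when $\gamma_n<2/(L(1+\delta))$. This is the threshold that \citet{vernimmen} identify for convex losses without noise. The equality claim concerns Eq.~\eqref{eq:all}; we do not claim that the constant in Eq.~\eqref{eq:main} is optimal.

Theorem~\ref{thm:all} also gives the rate $\mathcal O\big((1-\delta)^{-1}N^{-1/2}\log N\big)$ that \citet{aicher} note for $\gamma_n=\gamma n^{-1/2}$, with any $\gamma>0$. The finitely many terms with $\gamma_n>1/L$ contribute a constant to Eq.~\eqref{eq:all}. The other weights are at least $(1-\delta)L\gamma_n$, and $\sum_{n\le N}\gamma_n$ and $\sum_{n\le N}\gamma_n^2$ have orders $\sqrt N$ and $\log N$.

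\section{Discussion}
\label{sec:discussion}

We have reproved the convergence theorem of \citet{aicher} by viewing a short step as a biased step of size $1/L$. In this view, the biased case costs one triangle inequality more than the unbiased case. The factor $1-\delta$ also has a direct meaning: each step removes at least a fraction $(1-\delta)L\gamma_n$ of the gradient's length from the mean residual. The stepsize restriction in the original statement comes from bounding two moments separately, and disappears when they are kept in one square.

\clearpage
\appendix
\setcounter{section}{1}
\numberwithin{equation}{section}

\begin{center}
\LARGE\textbf{Supplementary Material}
\end{center}

\section{Proofs for Section~\ref{sec:theory}}

All sums run over $n=1,\dots,N$. The proofs rely on none of the cited results.

\subsection{Proof of Theorem~\ref{thm:main}}

We bound the gradients by the residuals, and then the residuals by the gradients.

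\begin{proof}
The function $\psi(s)=2L\,\Loss(\theta_n-s\hat g_n)-\|g_n-Ls\hat g_n\|^2$ is nonincreasing for $s\ge0$, because \ref{a:smooth} and Cauchy--Schwarz give
\begin{equation*}
\psi'(s)=2L\big(\langle g_n-g(\theta_n-s\hat g_n),\hat g_n\rangle-Ls\|\hat g_n\|^2\big)\le0\enspace.
\end{equation*}
Thus $\psi(\gamma_n)\le\psi(0)$, that is, $\|g_n\|^2\le2L(\Loss(\theta_n)-\Loss(\theta_{n+1}))+\|r_n\|^2$. Summing over $n$,
\begin{equation}
\label{eq:path}
\sum\|g_n\|^2\le2L\D+\sum\|r_n\|^2\enspace.
\end{equation}

The residual has conditional mean $(1-L\gamma_n)g_n+L\gamma_n(g_n-\E_n\hat g_n)$. By the triangle inequality and \ref{a:bias}, this has norm at most $\rho_n\|g_n\|$, where $\rho_n=1-(1-\delta)L\gamma_n\in[0,1]$. A second moment is a squared mean plus a variance, so \ref{a:var} gives
\begin{equation}
\label{eq:mse}
\E_n\|r_n\|^2\le\rho_n^2\|g_n\|^2+L^2\gamma_n^2\sigma^2\enspace.
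\end{equation}

Take expectations in Eq.~\eqref{eq:path} and insert Eq.~\eqref{eq:mse}. (All terms are finite by induction, from Eq.~\eqref{eq:mse} and $\|g_{n+1}-g_n\|\le L\gamma_n\|\hat g_n\|=\|g_n-r_n\|$.) We obtain
\begin{equation}
\label{eq:sum}
\sum(1-\rho_n^2)\,\E\|g_n\|^2\le2L\D+L^2\sigma^2\sum\gamma_n^2\enspace.
\end{equation}
Since $1-\rho_n^2\ge1-\rho_n=(1-\delta)L\gamma_n$, Eq.~\eqref{eq:main} follows.

For a constant stepsize the bound is $(2\D/(N\gamma)+L\sigma^2\gamma)/(1-\delta)$. It is smallest when its two terms are equal, which gives the stated $\gamma$ and Eq.~\eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Eq.~\eqref{eq:path} holds for any positive stepsizes and any vectors $\hat g_n$. Apply it to the run extended by one step with $\gamma_{N+1}=1/L$ and $\hat g_{N+1}=g_{N+1}$. This adds $\|g_{N+1}\|^2$ on the left and nothing on the right, as $r_{N+1}=0$. For arbitrary $\gamma_n$, the triangle inequality gives Eq.~\eqref{eq:mse} with $\rho_n=|1-L\gamma_n|+\delta L\gamma_n$. Finiteness and Eq.~\eqref{eq:all} follow as before.

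For equality, take $\Loss(\theta)=L\theta^2/2$ on $\R$, $\theta_1=\sqrt{2\D/L}$ and $\hat g_n=(1-\varepsilon_n\delta)g_n+\sigma\xi_n$. Here the $\xi_n$ are independent uniform signs, and $\varepsilon_n$ is $1$ if $L\gamma_n\le1$ and $-1$ otherwise. The three assumptions hold, and $g_{n+1}=\varepsilon_n\rho_ng_n-L\gamma_n\sigma\xi_n$. Hence
\begin{equation*}
\E g_{n+1}^2=\rho_n^2\,\E g_n^2+L^2\gamma_n^2\sigma^2\enspace.
\end{equation*}
Summing over $n$ and using $g_1^2=2L\D$ gives equality in Eq.~\eqref{eq:all}.
\end{proof}

\subsection{Comparison to Earlier Proofs}

The inequality $\psi(\gamma_n)\le\psi(0)$ is the descent lemma with its square completed. It is also the case of Lemma~2 of \citet{li} with stepsize $1/L$. Deriving it directly takes one differentiation along the step, just as the usual form does. Eq.~\eqref{eq:mse} is the calculation in Proposition~1 of \citet{condat}. They use it to rescale a compression operator with relative variance inside an error-feedback method, whose stepsize is a separate parameter. We have not seen these two facts combined to prove Theorem~\ref{thm:main}.

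Our proof and the two closest earlier ones all use smoothness, the bias--variance identity and a telescoping sum. The table lists the further steps each takes to reach an inequality of the form \eqref{eq:sum}, and the weight it obtains on $\E\|g_n\|^2$. We write $t=L\gamma_n\le1$ and $m=\E_n\hat g_n$. Each proof then reaches Eq.~\eqref{eq:main} by bounding its weight below by $t(1-\delta)$; in the first row this requires the smaller stepsizes.

\begin{center}
\small
\begin{tabular}{p{3.1cm}p{7.4cm}l}
\toprule
Proof & Further steps & Weight\\
\midrule
\citet{aicher} &
Bound $\langle g_n,m-g_n\rangle$ on both sides by Cauchy--Schwarz and \ref{a:bias}. Expand $\E_n\|\hat g_n\|^2$ around $g_n$ and use \ref{a:bias} again. Substitute both bounds into Eq.~\eqref{eq:usual}. &
$2t(1-\delta)-t^2(1+\delta)^2$\\[4pt]
\citet{ajalloeian} &
Raise $t^2$ to $t$ on the squared mean but not on the variance. Rewrite $\|m\|^2-2\langle g_n,m\rangle$ as $\|m-g_n\|^2-\|g_n\|^2$ and use \ref{a:bias}. &
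$t(1-\delta^2)$\\[4pt]
This paper &
Apply the triangle inequality and use \ref{a:bias}. &
$2t(1-\delta)-t^2(1-\delta)^2$\\
\bottomrule
\end{tabular}
\end{center}

The proof of \citet{ajalloeian} is already short, and it treats more general bias and noise, so the saving in length over it is modest. What we remove is its one unforced choice, the selective enlargement of a coefficient to prepare for polarization. That step is also where it loses accuracy. Our weight exceeds theirs by $t(1-t)(1-\delta)^2$, and exceeds that of \citet{aicher} by $4\delta t^2$. In particular, Eq.~\eqref{eq:sum} recovers the improvement of $1-\delta$ to $1-\delta^2$ in Eq.~\eqref{eq:main} due to \citet{ajalloeian}.

\end{document}
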